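# ON THE BEST RATE OF RANDOM OBSERVATION PROCESSES UNDER INTEGRATED MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Yamazoe [1] locates the maximum of a regression function by observations drawn at random from dyadic cells. He proves consistency when the $2r$th moment of the error is bounded, but his argument needs only the integral of that moment over the design interval. This paper determines how fast any sequential procedure can converge under conditions of this integrated kind.

Suppose that the conditional $L^p$ norm of the error belongs to $L^s([0,1)^d)$, where $1<p<\infty$ and $p\le s\le\infty$. Suppose also that the regression function satisfies a smoothness condition of order $\alpha$ and a margin condition of order $\gamma\le a=d/\alpha$. The constant in these conditions is known and sufficiently large. Then the minimax expected number of observations for finding an $\varepsilon$-optimal point with probability $1-\delta$ has the exact order $\varepsilon^{-\theta}\log(1/\delta)$, where
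$$\theta=a-\gamma+\max\Big\{2\Big(1+\frac\gamma s\Big),\ \frac p{p-1}\Big(1+\frac as\Big)\Big\}.$$
The exponent cannot be improved even if the constant in the rate may depend on the model. For $d=1$ and $s=p$ we also prove an almost sure rate for the process of [1], tuned to $\alpha$. If $p\le2$ or $\gamma=a$, this rate comes arbitrarily close to the optimal exponent. In these cases, with $p=2r$, the boundary of the series condition [1, (7)] is a barrier for all procedures.

For uniformly sub-Gaussian errors the exponent $2+a-\gamma$ is known; see [2], [3], [4]. Uniformly bounded moments are treated in [5], and finitely many populations with known, unequal sub-Gaussian variances in [6]. Li and Neykov [7] observe that an unconditional variance bound cannot replace a conditional one in their regression problem. To my knowledge the exponents for $s<\infty$ are new. The preprint [8] states a lower bound for the expected loss under Gaussian errors with an extra logarithmic factor. No such factor occurs here, as is usual with median elimination [9], and we make no use of that bound.

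## 1. Notation and definition

Let $\mathcal X=[0,1)^d$, with the maximum norm $|\cdot|$ and Lebesgue measure $\lambda$. A *model* $F$ is a measurable family of distributions $F_x$ on the line with finite means $M(x)$. Given the past, an observation $y$ at $x$ has the law $F_x$, and $y-M(x)$ is its *error*. Fix
$$\alpha>0,\quad a=d/\alpha,\quad 0\le\gamma\le a,\quad 1<p<\infty,\quad p'=p/(p-1),\quad p\le s\le\infty .$$
Fix also $L\ge\max\{10^d,2^{\alpha+1},1+A_p\}$, where $A_p$ is the $L^p$ norm of a standard normal variable. When $M$ attains its maximum at a point $x_0$, put
$$\Delta(x)=M(x_0)-M(x),\qquad \sigma(x)=\Big\{\int|y-M(x)|^p\,dF_x(y)\Big\}^{1/p}.$$
Let $\mathcal F$ be the class of such models which satisfy
$$\|\sigma\|_{L^s(\lambda)}\le L,\tag{1}$$
$$\Delta(x')\le L\{\Delta(x)+|x-x'|^\alpha\}\qquad(x,x'\in\mathcal X),\tag{2}$$
$$\lambda\{x;\ \Delta(x)\le t\}\le Lt^\gamma\qquad(t>0).\tag{3}$$
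For $s=\infty$ the norm is the supremum, and (1) is a condition of the type [1, (6)]. For $s=p$, (1) bounds the $p$th moment of the error at a uniformly distributed point. Condition (2) is a form of the weak Lipschitz condition of [3]. For $\alpha\le1$ it follows from the Hölder condition $|M(x)-M(x')|\le L|x-x'|^\alpha$. Condition (3) is the margin condition of [2], and it is void for $\gamma=0$. Put
$$\theta=a-\gamma+\max\{2(1+\gamma/s),\ p'(1+a/s)\}.\tag{4}$$
The letters $c$ and $C$ denote positive constants. Unless otherwise stated they depend only on the parameters above.

A *procedure* chooses each point $x_n$ measurably from the earlier observations and an independent randomization. It may use all the parameters. It either gives an estimate $\bar x_n$ after every $n$ observations, or stops after $\tau$ observations with an estimate $\bar x$. Let
$$n^*(\varepsilon,\delta)=\inf\ \sup_{F\in\mathcal F}\mathrm E_F\,\tau,$$
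where the infimum is over the stopping procedures with $\mathrm P_F\{\Delta(\bar x)>\varepsilon\}\le\delta$ for all $F\in\mathcal F$.

A *cell of level* $j$ is a half-open dyadic cube of side $2^{-j}$. Put $\varepsilon_j=2^{-\alpha j}$, so that there are $\varepsilon_j^{-a}$ such cells. Let $Y_B$ be an observation at a uniformly distributed point of the cell $B$, and let $\mu(B)=\mathrm EY_B$ and $D(B)=M(x_0)-\mu(B)$. By (2), $\Delta\le L$, and for a cell of level $j$
$$\inf_B\Delta\le D(B)\le\sup_B\Delta\le L(\inf_B\Delta+\varepsilon_j).\tag{5}$$
Hence (3) gives
$$\#\,[B\text{ of level }j;\ \inf_B\Delta\le t\varepsilon_j]\le C(1+t)^\gamma\varepsilon_j^{\gamma-a}.\tag{6}$$

We use the following standard facts. By the Marcinkiewicz–Zygmund inequality, the mean of $n$ independent copies of $Y$ satisfies
$$\|\bar Y_n-\mathrm EY\|_p\le C\,\|Y-\mathrm EY\|_p\,n^{-1/\max(2,p')}.\tag{7}$$
Let KL denote Kullback–Leibler information. Suppose that $F_x=F'_x$ outside a set $I$ and that $\mathrm{KL}(F_x,F'_x)\le\kappa$ on $I$. If a procedure stops a.s. under both models, the chain rule gives, for the laws of its record,
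$$\mathrm{KL}(\mathrm P_F,\mathrm P_{F'})\le\kappa\,\mathrm E_F\,\#[n\le\tau;\ x_n\in I]\tag{8}$$
(cf. [10]). Finally, for every event $A$ (see [11, Chapter 2]),
$$P'(A)\le P(A)+\{\mathrm{KL}(P,P')/2\}^{1/2},\qquad P(A^c)+P'(A)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{9}$$

## 2. On models which are hard to distinguish

LEMMA 1. *Let $J_1\supset J_2\supset\cdots$ be a finite or infinite sequence of closed cubes in $\mathcal X$, single points being allowed. Let $w_1>w_2>\cdots$ have infimum $0$, and let the side of $J_j$ be at most $8w_j^{\gamma/a}$. Put*
$$g(x)=\inf_j\{w_j+\operatorname{dist}(x,J_j)\}.$$
*If $g^\alpha\le\Delta\le2g^\alpha$, then* (2) *and* (3) *hold.*

PROOF. The function $g$ has Lipschitz constant 1. Thus
$$\Delta(x')\le2\{g(x)+|x-x'|\}^\alpha\le2^{\alpha+1}\{\Delta(x)+|x-x'|^\alpha\}.$$
For $0<t\le1$ let $j$ be the first index with $w_j<t$. If $g(x)<t$, then $\operatorname{dist}(x,J_j)<t$. Hence $\lambda\{g<t\}\le(8t^{\gamma/a}+2t)^d\le10^dt^{\alpha\gamma}$, and (3) follows. ∎

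The two terms in (4) come from two ways of hiding a peak. One spreads a large variance over all the nearly optimal points. The other produces the peak by rare large values, as in [12], and concentrates the whole norm in (1) on the peak itself.

LEMMA 2. *Let $0<u\le1/2$, $0<v\le1$ and $\chi\in\{1,2\}$. There is $c_0=c_0(u,v)>0$ such that the following holds for all sufficiently small $w$.*

*Let $J\subset\mathcal X$ be a closed cube of side $\ell=\min(u,8w^{\gamma/a})$. Choose in $J$ disjoint cubes $I_i=\{x;\ |x-z_i|<w\}$, $i=1,\dots,K$, where $K=\lfloor\ell/(2w)\rfloor^d\ge4$. Put $\psi_i(x)=(w^\alpha-|x-z_i|^\alpha)_+$. For every model $G$ with regression function $M$ there are models $F^0,\dots,F^K$ and a number $\kappa$ such that:*

i) *$F^0$ has the regression function $M$, and $F^i$ has $M+\chi\psi_i$ for $i\ge1$.*

ii) *The error of each model is that of $G$ plus an independent centered variable, which vanishes for $x\notin J$. The $L^p$ norm of this variable, as a function of $x$, has $L^s$ norm at most $v$.*

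iii) *$F^i_x=F^0_x$ outside $I_i$, $\mathrm{KL}(F^0_x,F^i_x)\le\kappa$ on $I_i$, and $K/\kappa\ge c_0w^{-\alpha\theta}$.*

PROOF. Here the constants may depend on $u$ and $v$. For small $w$ we have $\ell\ge8w$ and $uw^{\gamma/a}\le\ell\le8w^{\gamma/a}$. Hence $K\ge cw^{-\alpha(a-\gamma)}$.

Suppose that the first term attains the maximum in (4). Obtain $F^0$ by adding, at each point of $J$, a centered normal variable with standard deviation $\beta=v\ell^{-d/s}/A_p$. Obtain $F^i_x$ by translating $F^0_x$ by $\chi\psi_i(x)$. Convolution does not increase KL, so we may take
$$\kappa=2w^{2\alpha}/\beta^2\le Cw^{2\alpha(1+\gamma/s)}.$$

Otherwise take $F^0=G$, and define $q$ by $4w^\alpha q^{-1/p'}(2w)^{d/s}=v$. Then $q\le1/2$ for small $w$. Obtain $F^i$ by adding an independent variable which equals $\chi\psi_i(x)/q$ with probability $q$ and is zero otherwise. After centering, this variable has $L^p$ norm at most $4w^\alpha q^{-1/p'}$, and it vanishes outside $I_i$. This gives ii). Since $F^i_x\ge(1-q)F^0_x$, we may take
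$$\kappa=-\log(1-q)\le2q\le Cw^{\alpha p'(1+a/s)}.$$
In both cases iii) follows. ∎

Note. Outside $J$ we have $|x-z_i|\ge w+\operatorname{dist}(x,J)$. Hence, if $g_0=w$ on $J$ and $0\le g_0\le w+\operatorname{dist}(\cdot,J)$ everywhere, then
$$g_0(x)^\alpha-\psi_i(x)=\min\{g_0(x),|x-z_i|\}^\alpha.\tag{10}$$

## 3. On the estimation of cell means

The variances in different cells are unknown and may be very unequal. We therefore use Stein's two-stage method [13]. Related bounds are given in [14] under a bounded ratio of moments, and in [15] for bounded variables.

LEMMA 3. *Let $0<\varepsilon\le U$ and $0<\delta\le1/2$. There is an estimator, based on independent copies of $Y$, with the following property. Whenever $\|Y-\mathrm EY\|_p\le U$, it is within $\varepsilon$ of $\mathrm EY$ with probability at least $1-\delta$, and the expected number of copies is at most*
$$C\{(U/\varepsilon)^{p'}+\operatorname{Var}(Y)/\varepsilon^2\}\log(1/\delta).$$
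*For $p\le2$ the variance term is omitted.*

PROOF. It suffices to obtain the failure probability $1/4$, and then to take the median of $O(\log(1/\delta))$ independent repetitions. For $p\le2$ use the sample mean and (7).

Let $p>2$, and let $X$ be the difference of two independent copies of $Y$. Put $q=\{\varepsilon/(32U)\}^{p'}$. First compute the mean $S$ of $n_0=\lceil32/q\rceil$ independent copies of $X^2$. Then take as the estimate the mean of $n_1=1+\lfloor512S/\varepsilon^2\rfloor$ new copies of $Y$. Since $\mathrm ES=2\operatorname{Var}(Y)$, the expected number of copies is as stated.

Choose $T\ge0$ with $\mathrm P(|X|>T)\le q\le\mathrm P(|X|\ge T)$. Let $X^\circ=\max\{-T,\min(X,T)\}$ and $V=\mathrm E(X^\circ)^2$. Then $X^\circ$ is symmetric and $V\ge qT^2$. Hölder's inequality gives $\mathrm E|X-X^\circ|\le2Uq^{1/p'}=\varepsilon/16$. By Jensen's inequality,
$$\mathrm E|\bar Y_n-\mathrm EY|\le\mathrm E|\bar X_n|\le(V/n)^{1/2}+\varepsilon/16 .$$
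If $V>0$, Chebyshev's inequality for the variables $(X^\circ)^2$ gives
$$\mathrm P(S<V/2)\le\frac{4T^2}{n_0V}\le\frac4{n_0q}\le\frac18 .$$
If $V=0$ this probability is zero. When $S\ge V/2$ we have $n_1\ge256V/\varepsilon^2$, so the conditional mean absolute error is at most $\varepsilon/8$. By Markov's inequality the total failure probability is at most $1/8+1/8$. ∎

LEMMA 4. *Let $F\in\mathcal F$, $i\ge1$ and $0<\delta\le1/2$. Suppose that at most $C_12^{-i}\varepsilon_j^{\gamma-a}$ cells of level $j$ are given. Their means can be estimated to accuracy $\varepsilon_j/i^2$, each with failure probability at most $\delta$, by an expected total of at most*
$$C\,2^{-ci}\,\varepsilon_j^{-\theta}\log(1/\delta)$$
*observations. Here $C$ depends also on $C_1$.*

PROOF. Put $U(B)=\|Y_B-\mu(B)\|_p$. Since $0\le\Delta\le L$ and $p\le s$, we have $U(B)\le L+(2^{jd}\int_B\sigma^s)^{1/s}$. By Minkowski's inequality,
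$$\Big\{\sum_{B\text{ of level }j}U(B)^s\Big\}^{1/s}\le U_j:=2L\varepsilon_j^{-a/s},\tag{11}$$
with the usual reading for $s=\infty$.

Apply Lemma 3 with $U=U_j$ in each of the $K$ given cells. Apart from the factor $C\log(1/\delta)$, the first terms add up to
$$K(i^2U_j/\varepsilon_j)^{p'}\le Ci^{2p'}2^{-i}\varepsilon_j^{-\{a-\gamma+p'(1+a/s)\}}.$$
If $p>2$, then $s>2$. By (11) and Hölder's inequality the variance terms add up to at most
$$K^{1-2/s}U_j^2\,i^4\varepsilon_j^{-2}\le Ci^42^{-i(1-2/s)}\varepsilon_j^{-\{a-\gamma+2(1+\gamma/s)\}}.\qquad∎$$

## 4. Number of observations needed to find the maximum

THEOREM 1. *For the class $\mathcal F$ defined by* (1)–(3), *all sufficiently small $\varepsilon$ and all $0<\delta\le1/8$,*
$$c\,\varepsilon^{-\theta}\log(1/\delta)\le n^*(\varepsilon,\delta)\le C\,\varepsilon^{-\theta}\log(1/\delta).\tag{12}$$

PROOF. *Lower bound.* In Lemma 2 take $u=1/2$, $v=1$, $\chi=2$ and $w^\alpha=2\varepsilon$. Put
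$$g_0(x)=w+\operatorname{dist}(x,J),\qquad g_i(x)=\min\{g_0(x),|x-z_i|\}.$$
Let $G$ have no error and the regression function $-g_1^\alpha$.

For $F^0$ we have $\Delta=g_1^\alpha$. For $F^i$ with $i\ge2$, the maximum is $w^\alpha$ and is attained at $z_i$. By (10), $\Delta=2g_i^\alpha$ on $I_i$ and $\Delta=w^\alpha+g_0^\alpha-\psi_1$ elsewhere. Thus $g_i^\alpha\le\Delta\le2g_i^\alpha$. By Lemmas 1 and 2 the models $F^0,F^2,\dots,F^K$ belong to $\mathcal F$.

All $\varepsilon$-optimal points lie in $I_1$ under $F^0$, and in $I_i$ under $F^i$. Take a procedure admitted in the definition of $n^*$, with finite expected sample sizes. Apply (8) and the second inequality of (9) with $A=\{\bar x\in I_1\}$. This gives
$$\kappa\,\mathrm E_{F^0}\#[n\le\tau;\ x_n\in I_i]\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta\qquad(i\ge2).$$
Sum over $i$ and use Lemma 2 iii).

*Upper bound.* Let $m$ be the least integer with $L(L+5)\varepsilon_m\le\varepsilon$. By (6), at most $K_j=\lceil C\varepsilon_j^{\gamma-a}\rceil$ cells of level $j$ have $D(B)\le(L+2)\varepsilon_j$. The numbers $K_j$ are nondecreasing. Each estimate below is made by Lemma 4 from new observations, and it is called *wrong* if it misses its prescribed accuracy.

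Start with the cell $\mathcal X$. For $j=1,\dots,m$, divide each retained cell into its $2^d$ cells of level $j$. Estimate their means to accuracy $\varepsilon_j$ with failure probability $\delta_j=2^{j-m-d-4}\delta$. Retain the $2K_j$ cells with the largest estimates, or all of them if there are fewer.

The cell containing $x_0$ has $D\le L\varepsilon_j$. Suppose that it is discarded at step $j$ although its estimate is right. Then every retained cell with a right estimate has $D\le(L+2)\varepsilon_j$, so at least $K_j$ estimates are wrong. There are at most $2^{d+1}K_j$ estimates. By Markov's inequality, the cell containing $x_0$ is therefore discarded at step $j$ with probability at most $(1+2^{d+1})\delta_j$. These probabilities add up to at most $\delta/2$.

Now apply median elimination [9] to the retained cells of level $m$. If $K\ge2$ cells remain in round $i=1,2,\dots$, estimate their means to accuracy $\varepsilon_m/i^2$ with failure probability $2^{-i-3}\delta$. Retain the best $\lfloor K/2\rfloor\ge K/3$ of them.

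The least value of $D$ can increase by more than $2\varepsilon_m/i^2$ only if the estimate for a fixed best cell is wrong, or if all the retained estimates are wrong. By Markov's inequality this has probability at most $(1+3)2^{-i-3}\delta$. These probabilities also add up to at most $\delta/2$. With probability at least $1-\delta$, therefore, the last cell has $D\le(L+4)\varepsilon_m$. By (5) each of its points is then $\varepsilon$-optimal, and we take its center as $\bar x$.

By Lemma 4 the expected number of observations is at most
$$C\log\frac1\delta\,\Big\{\sum_{j\le m}(1+m-j)\varepsilon_j^{-\theta}+\sum_{i\ge1}i\,2^{-ci}\varepsilon_m^{-\theta}\Big\}\le C\varepsilon^{-\theta}\log\frac1\delta .\qquad∎$$

The theorem of [1] concerns one fixed model, while the hard models above vary with $\varepsilon$. To remove this difference we nest them, following an idea of Kleinberg [16].

THEOREM 2. *Let a procedure give estimates $\bar x_n$, and let $0<\eta_n\to0$. There is $F\in\mathcal F$ such that*
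$$\mathrm P_F\{\Delta(\bar x_n)\ge\eta_nn^{-1/\theta}\}\ge1/3\qquad\text{for infinitely many }n.\tag{13}$$
*Its regression function is continuous, and $\Delta$ is bounded away from zero outside every neighbourhood of $x_0$.*

PROOF. We construct models $H^j$, closed cubes $J_j$ with interior points $\zeta_j$, and numbers $w_j$ and $n_j$. The regression function of $H^j$ will be $-f_j^\alpha$, where
$$f_j(x)=\min\Big[\,|x-\zeta_j|,\ \min_{1\le l\le j}\{w_l+\operatorname{dist}(x,J_l)\}\Big].$$
Start with $J_0=[1/4,3/4]^d$, its center $\zeta_0$, $w_0=n_0=1$, and standard normal errors.

Suppose that stage $j$ is complete. Choose $0<e_j\le w_j/2$ so that $|t^\alpha-t'^\alpha|\le1/(12n_j)$ whenever $t,t'\in[0,1]$ and $|t-t'|\le e_j$. Choose a closed cube $Q_j\subset J_j$ of positive side, all of whose points are within $e_j$ of $\zeta_j$, such that
$$\mathrm E_{H^j}\#[n\le n_j;\ x_n\in Q_j]\le1/12 .$$
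One of any $12n_j$ disjoint cubes of this kind will do.

Apply Lemma 2 with $u$ equal to the side of $Q_j$, $v=2^{-j-1}$, $\chi=1$, $w<w_j/2$ and $J\subset Q_j$. Let $G$ have the errors of $H^j$ and the regression function $-g_0^\alpha$, where
$$g_0(x)=\min\Big[\,w+\operatorname{dist}(x,J),\ \min_{1\le l\le j}\{w_l+\operatorname{dist}(x,J_l)\}\Big].$$
Put $n=\lfloor c_0w^{-\alpha\theta}/8\rfloor$. As $w\to0$, $w^\alpha n^{1/\theta}$ has a positive limit. So we may take $w$ small enough that $n>n_j$ and $(w/2)^\alpha\ge\eta_nn^{-1/\theta}$. By (8), the first inequality of (9), and Jensen's inequality,
$$\frac1K\sum_{i=1}^K\mathrm P_{F^i}\{\bar x_n\in I_i\}\le\frac1K+\Big(\frac{n\kappa}{2K}\Big)^{1/2}\le\frac12 .\tag{14}$$
Choose an $i$ whose term is at most $1/2$, and put $H^{j+1}=F^i$, $J_{j+1}=J$, $\zeta_{j+1}=z_i$, $w_{j+1}=w$ and $n_{j+1}=n$. By (10) the regression function has the required form. Also $f_{j+1}\ge w$ outside $I_i$. Thus, for every $j\ge1$,
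$$\mathrm P_{H^j}\{f_j(\bar x_{n_j})\ge w_j\}\ge1/2 .\tag{15}$$

The cubes $J_j$ shrink to a point $x_0$. Put $f(x)=\inf_{l\ge1}\{w_l+\operatorname{dist}(x,J_l)\}$. This function is continuous on $[0,1]^d$ and vanishes only at $x_0$. For $x\ne x_0$ the error law of $H^j_x$ is eventually constant. Let $F$ have these limiting errors, a standard normal error at $x_0$, and the regression function $-f^\alpha$. By Minkowski's inequality $\|\sigma\|_{L^s}\le A_p+\sum_{j\ge0}2^{-j-1}\le L$. Together with Lemma 1 this shows that $F\in\mathcal F$.

The infimum over $l>j$ in the definition of $f$ lies between $\operatorname{dist}(x,Q_j)$ and $|x-x_0|$. Both are within $e_j$ of $|x-\zeta_j|$, so $|f-f_j|\le e_j$. For $x\notin Q_j$, therefore, $F_x$ is a translate of $H^j_x$ by at most $1/(12n_j)$. These laws have a standard normal convolution factor, so their total variation distance is also at most $1/(12n_j)$.

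Couple the two experiments step by step. They differ during the first $n_j$ steps with probability at most $1/12+1/12$, where the first term accounts for a visit to $Q_j$ under $H^j$. Now (15) gives $\mathrm P_F\{f(\bar x_{n_j})\ge w_j/2\}\ge1/3$, which proves (13). ∎

Note. For $\alpha\le1$ the regression functions in both lower bounds have Hölder constant at most 3. Hence Theorems 1 and 2 remain true when (2) is replaced by the Hölder condition with constant $L$.

## 5. Rate of the random observation process

In this section $d=1$ and $s=p$. We recall the process of [1]. It depends on strictly increasing integers $k(m)$ with $k(0)=1$, a positive function $h$, and a number $b>0$.

Let $S_n(B)$ be the number of $x_1,\dots,x_n$ in $B$. A cell of level $m$ is *full* at time $n$ if $S_n(B)\ge k(m)$, and $\hat\mu(B)$ is then the mean of its first $k(m)$ observations. Every cell containing a full cell is full. Let $B_n(x)$ be the smallest full cell containing $x$. If its level is $m$, put
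$$M_n(x)=\hat\mu(B_n(x)),\qquad W_n(x)=h(k(m))\exp\big[-k(m)\{\max M_n-M_n(x)\}^b\big].$$
The point $x_1$ is uniform, and $x_{n+1}$ has the density $W_n/Z_n$, where $Z_n=\int_0^1W_n$. The estimate $\bar x_n$ is any maximum point of $M_n$.

We take
$$b>b_0:=\max(2,p')\Big(1+\frac ap\Big),\quad k(m)=m+\lfloor\varepsilon_m^{-b}\rfloor,\quad h(N)=N^\rho,\quad\frac ab\le\rho<1+\frac ab .\tag{16}$$
These choices use neither $\gamma$ nor $L$. For $p=2r$ and this $k(m)$, the condition $\sum2^mk(m)^{-r(1-2/b)}<\infty$ of [1, (7)] is exactly $b>b_0$. Put
$$\Lambda_n(B)=\sum_{i=1}^{n-1}Z_i^{-1}\int_BW_i .$$

LEMMA 5. *Let $F\in\mathcal F$ and assume* (16). *Almost surely there is a finite $R>0$ such that, for every $m$ and every cell $B$ of level $m$,*
$$|\hat\mu(B)-\mu(B)|\le R\varepsilon_m\quad\text{if $B$ ever becomes full},\tag{17}$$
$$\tfrac12\Lambda_n(B)-m-R\le S_n(B)\le2\Lambda_n(B)+m+R\quad\text{for all }n.\tag{18}$$

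PROOF. For (17) we follow [1, Lemma 1]. As long as $B$ is not full, $W_n$ is constant on $B$. Hence the first $k(m)$ observations in $B$, completed by independent ones if there are too few, are independent copies of $Y_B$. By (7), (11) and Markov's inequality, the probability that some cell of level $m$ has $|\hat\mu(B)-\mu(B)|>\varepsilon_m$ is at most
$$C\varepsilon_m^{-p-a}k(m)^{-p/\max(2,p')}\le C\varepsilon_m^{\,p(b-b_0)/\max(2,p')}.$$
This is summable, and the Borel–Cantelli lemma gives (17).

The increment of $\Lambda_n(B)$ is the conditional probability that $S_n(B)$ increases. Therefore $\exp\{S_n(B)-2\Lambda_n(B)\}$ and $\exp\{\Lambda_n(B)/2-S_n(B)\}$ are supermartingales with initial values at most $e$. Each of them ever exceeds $e^{m+R}$ with probability at most $e^{1-m-R}$. The sum of these probabilities over all cells tends to zero as $R\to\infty$. ∎

THEOREM 3. *Let $d=1$, $s=p$ and $F\in\mathcal F$. Under* (16) *the process of* [1] *satisfies*
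$$\Delta(\bar x_n)=O\big(n^{-1/(b+a-\gamma)}\big)\qquad\text{a.s.}\tag{19}$$

PROOF. Fix a sample point at which Lemma 5 holds, and allow the constants to depend on it and on $b$ and $\rho$. Put
$$t_n=\sum_{i=1}^{n-1}Z_i^{-1},\qquad T_m=2^m\varepsilon_m^{-b(1-\rho)}.$$
By (16), $T_m$ increases geometrically. Also $2^{-m}h(k(m))$ is bounded away from zero and has the exact order $k(m)/T_m$. If $B_n(\bar x_n)$ has level $m$, then $W_n=h(k(m))$ on at least one half of that cell. Hence $Z_n\ge c$, and the increments of $t_n$ are bounded.

If a cell $B$ of level $j$ is not full at time $i$, then
$$\int_BW_i\le2^{-j}h(k(j))\le Ck(j)/T_j .\tag{20}$$
If it becomes full at time $n(B)$ and $j$ is large, (18) gives
$$k(j)/4\le\Lambda_{n(B)}(B)\le3k(j).\tag{21}$$
Thus $t_{n(B)}\ge cT_j$. At every level some cell eventually becomes full, so $t_n\to\infty$.

i) *The nearly optimal cells become full in time.* Call a cell $B$ of level $j$ *good* if $\inf_B\Delta\le2^{\alpha+1}L(R+1)\varepsilon_j$. Cells containing $x_0$ are good, and so are cells containing a good cell. Let $n_m$ be the first time at which all good cells of level at most $m$ are full. Then $n_0=1$.

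Suppose that $n_m<\infty$, and let $n\ge n_m$. If $B_n(x)$ has level $j$, then (5) and (17) give
$$M_n(x)\le M(x_0)-\Delta(x)/L+(R+1)\varepsilon_j .$$
If $j<m$, the cell of level $j+1$ containing $x$ is not full and hence not good, so $\Delta(x)>2L(R+1)\varepsilon_j$. In all cases, therefore, $M_n(x)\le M(x_0)-\Delta(x)/(2L)+(R+1)\varepsilon_m$. On the other hand $M_n(x_0)\ge M(x_0)-(L+R)\varepsilon_m$. Consequently, for $n\ge n_m$ and every $x$,
$$\max M_n\le M(x_0)+C\varepsilon_m,\qquad\max M_n-M_n(x)\ge\frac{\Delta(x)}{2L}-C\varepsilon_m .\tag{22}$$

Let $B$ be a good cell of level $m+1$ which is not full at a time $n\ge n_m$. For $n_m\le i\le n$ and $x\in B$, the cell $B_i(x)$ is the good cell of level $m$ containing $B$. By (5), (17) and (22), $\max M_i-M_i(x)\le C\varepsilon_m$. Since $k(m)\varepsilon_m^b$ is bounded, $\int_BW_i\ge ck(m)/T_m$. Then (18) gives
$$c\,k(m)(t_n-t_{n_m})/T_m\le\Lambda_n(B)\le2\{k(m+1)+m+1+R\}\le Ck(m).$$
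Since $t_n\to\infty$ with bounded increments, it follows that $n_{m+1}<\infty$ and $t_{n_{m+1}}-t_{n_m}\le CT_m$. By induction every $n_m$ is finite, and
$$t_{n_m}\le CT_m .\tag{23}$$

ii) *Few other cells become full.* Let $B$, of level $j$, be full at time $n_m$. Let $B'\supset B$ have level $l=j-l_0$, and put $n'=\min[n(B),\max\{n(B'),n_l\}]$. By (20), (21) and (23),
$$\Lambda_{n'}(B)\le3k(l)+Ck(j)T_l/T_j\le k(j)/8,$$
provided that $l_0$ is a sufficiently large constant and $j$ exceeds another constant. By (21), the times $n'\le i<n(B)$ must contribute at least $k(j)/8$ to $\Lambda_{n(B)}(B)$.

At these times $B_i(x)$ has a level between $l$ and $j$ for $x\in B$, and (22) holds with $l$ in place of $m$. Put $\Gamma=\inf_B\Delta/\varepsilon_j$. Since $b>1$, we obtain on $B$
$$W_i\le h(k(j))\exp\Big[-k(l)\Big(\frac{\Gamma\varepsilon_j}{2L}-C\varepsilon_l\Big)_+^b\Big]\le Ch(k(j))e^{-c\Gamma}.$$
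With (23) this gives $k(j)/8\le Ce^{-c\Gamma}k(j)T_m/T_j$. Therefore
$$j\le m+C,\qquad\Gamma\le C(1+|m-j|).\tag{24}$$

iii) *The number of observations.* At time $n_m$ every observed point lies in a non-full half of a full cell. If that full cell has level $j$, the half contains fewer than $k(j+1)$ points. By (6) and (24),
$$n_m\le C+C\sum_{j\le m+C}(1+|m-j|)^\gamma\,\varepsilon_j^{\gamma-a}\,k(j+1)\le C\varepsilon_m^{-(b+a-\gamma)}.$$
For large $n$, take the largest $m$ for which the last expression is at most $n$. Then (22), applied at $x=\bar x_n$, gives $\Delta(\bar x_n)\le C\varepsilon_m\le Cn^{-1/(b+a-\gamma)}$. ∎

COROLLARY. *Let $d=1$ and $s=p$, and suppose that $p\le2$ or $\gamma=a$. If $b>b_0$, the process of* [1] *with the choices* (16) *satisfies* (19) *for every $F\in\mathcal F$. If $0<b<b_0$, no procedure satisfies* (19) *for every $F\in\mathcal F$.*

PROOF. The first assertion is Theorem 3. In the stated cases $\theta=b_0+a-\gamma$. Apply Theorem 2 with $\eta_n=1/\log(n+1)$. By Fatou's lemma the events in (13) occur infinitely often with probability at least $1/3$. For $b<b_0$ this contradicts (19). ∎

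Remark 1. The Corollary leaves the case $b=b_0$ open, and it concerns the integrated condition only. Under the uniform condition $s=\infty$, (4) gives a smaller exponent. When $p>2$ and $\gamma<a$ we have $\theta<b_0+a-\gamma$, and the process is not claimed to be optimal.

2. The condition $\sum1/h(N)=\infty$ of [1, (11)] requires $\rho\le1$. Theorem 3 extends this to $\rho<1+a/b$, and the number $1+a/b$ cannot be increased.

To see this, take no error and $M(x)=(4^{-\alpha}-|x-3/4|^\alpha)_+$. As long as no point has fallen in $[1/2,1)$, we have $M_n\equiv0$. While $B_n(0)$ has level $m$, the odds of $[1/2,1)$ against $[0,2^{-m-1})$ are $2^mh(1)/h(k(m))$. At most $k(m+1)$ visits to the latter interval end this stage. Hence $[1/2,1)$ is never observed with probability at least
$$\frac12\prod_{m\ge0}\Big\{1+\frac{2^mh(1)}{h(k(m))}\Big\}^{-k(m+1)}.$$
This is positive whenever $\sum2^mk(m+1)/h(k(m))<\infty$, and in particular for $\rho>1+a/b$.

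3. Return to general $d$ and $s$. For $\gamma=0$, Theorem 1 shows that the sub-Gaussian exponent $2+d/\alpha$ is retained if and only if
$$\frac2p+\frac d{\alpha s}\le1 .$$
For $s=p$ this reads $p\ge2+d/\alpha$. The same order of moment appears in [17] as a sufficient condition for uniform estimation of a regression function, where the conditional variance is also assumed bounded. For $s=p=2$ the exponent is $2+2d/\alpha$, so that passing from bounded to integrable variance costs as much as doubling the dimension.

4. For $s<\infty$ the randomness of the observation points is indispensable for any uniform rate. A non-randomized procedure which sees $n$ zeros uses a fixed finite set $A$ of points and gives a fixed estimate. Choose $z\in\mathcal X$ at distance at least $1/3$ from that estimate, and let $M(x)=-|x-z|^\alpha$. Let there be no error outside $A$. On $A$ let the observation be $M(x)/q$ with probability $q$ and zero otherwise. This model belongs to $\mathcal F$ for every $0<q<1$, and $\Delta(\bar x_n)\ge3^{-\alpha}$ with probability at least $(1-q)^n$.
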